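\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}\renewcommand\d{\mathbf{d}}
\newcommand\ch{\mathcal{H}}\newcommand\N{\mathbb{N}}\newcommand\Q{\mathbb{Q}}
\newcommand\BT{\{0,1\}}\newcommand\FS{\BT^*}\newcommand\IS{\BT^\infty}
\newcommand\lea{<^+}\newcommand\gea{>^+}\newcommand\lel{<^{\log}}

\begin{document}
\title{On the Detection of Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein proved that a sequence with infinitely many values and finite information about the halting sequence $\ch$ contains large anomalies. We show that this cannot be made effective. For every positive, rational-valued computable model there is such a sequence on which no computable test scores more than a constant above the level of anomaly that all sequences have. If $\ch$ is replaced by a sequence $Z$ that computes it, then computable detection of large anomalies, at infinitely many sample sizes, is guaranteed exactly when the halting probability relative to $\ch$ is not $Z$-random.
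\end{abstract}

\section{Introduction}
Epstein \cite{Eps23} derived the existence of anomalies from Levin's Independence Postulate (\textbf{IP}). Suppose a sequence of observations takes infinitely many values and has finite information with the halting sequence $\ch$. Then, for any computable model, one of its first $2^n$ distinct values has randomness deficiency at least $n-3\K(n)-O(1)$. Deficiency is only semicomputable, so this does not say that a terminating test would notice the anomaly. We ask whether the theorem can be improved to say so. Our models are the positive, rational-valued computable probabilities on $\N$.

The answer is no. Each model has a \emph{floor}, the level of anomaly that all sequences reach without any postulate. For suitable models the floor grows as slowly as any prescribed unbounded, nondecreasing computable function. Theorem~\ref{thr:hidden} gives a single sequence that satisfies Epstein's hypothesis, and on which every computable test exceeds the floor by at most a constant.

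We then determine which stronger instances of \textbf{IP} repair this (Theorem~\ref{thr:dichotomy}). Let $Z$ compute $\ch$, and let $\Theta$ be the halting probability relative to $\ch$. If $\Theta$ is $Z$-random, the same example has finite information with $Z$. Otherwise, finite information with $Z$ implies that some computable test scores at least $n$ on the first $2^n$ distinct values, for infinitely many $n$. The jump $\ch'$ falls in the second case, and one test of $k+O(\log k)$ bits works for all sequences that share at most $k$ bits with $\ch'$. For models with a slow floor, further instances of \textbf{IP} can neither shorten the test by more than $O(\log k)$ bits nor give detection for all large $n$ (Theorem~\ref{thr:limits}).

\section{Related Work}
\textbf{IP} is due to Levin \cite{Lev84,Lev13}. The anomaly theorem of \cite{Eps23}, which also appears in \cite{Eps22b}, extends the theorem on algorithmic sampling in \cite{Eps21}. For sampling algorithms that halt with probability one, the proof in \cite{Eps22a} constructs a computable test from the sampler. We know of no earlier result on computable detection under \textbf{IP}. Levin \cite{Lev84} showed, for a different definition of information, that any class out of reach of probabilistic algorithms is excluded by independence from some sequence. Here the problem is to identify those sequences.

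Several ideas are borrowed. Nies, Stephan and Terwijn \cite{NST05} used dominant functions to defeat all computable tests, and their absence to turn enumerable tests into computable ones. Lemma~\ref{lmm:hit} adapts the hitting sets of \cite[Theorem~7]{Eps22a}. The main technical step, Lemma~\ref{lmm:guess}, compares algorithmic probability with the increments of $\Omega$, as in Miller's characterization of 2-randomness \cite{Mil09}. It is close in method to the effective Fatou lemmas of \cite{Bau15,BMSV12}, and in form to the theorem of Miller and Yu that relative randomness passes down Turing reductions between random sequences \cite{MY08}.

\section{Conventions}
We write $\K(x|\alpha)$ for prefix complexity and put $\m(x|\alpha)=2^{-\K(x|\alpha)}$. For a set $E$ of finite objects, $\m(E)=\sum_{x\in E}\m(x)$. Programs are self-delimiting, and $\K(f)$ is the length of a shortest program for a computable function $f$. By the coding theorem, a semimeasure that is lower semicomputed from $\alpha$ by a $k$-bit program is at most $2^{k+O(1)}\m(\cdot|\alpha)$. The relations ${\lea}f$ and ${\lel}f$ allow errors $O(1)$ and $O(\log(f+2))$. Implicit constants may depend on the model $p$ and, where it occurs, on the oracle $Z$.

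Information is as in \cite{Lev74,Eps23}. With $\I(x:y)=\K(x)+\K(y)-\K(x,y)$ for strings,
\[
\I(\alpha:\beta)=\log\sum_{x,y\in\FS}\m(x|\alpha)\,\m(y|\beta)\,2^{\I(x:y)}.
\]
\textbf{IP} asserts that $\I(\alpha:\beta)\lea l+k$ whenever $\alpha$ has a mathematical definition of $l$ bits and $\beta$ has a physical address of $k$ bits. We use three properties of $\I$, all with absolute constants. The first is the term $y=x$ of the sum. The others are conservation inequalities \cite{Lev74,Ver21}.
\begin{enumerate}
\item[(I1)] $\I(\alpha:\beta)\gea\K(x)-\K(x|\alpha)-\K(x|\beta)$ for every $x$.
\item[(I2)] If a $k$-bit program computes $\gamma$ from $\alpha$, then $\I(\gamma:\beta)\lea\I(\alpha:\beta)+k$. If it computes $\gamma$ without an oracle, then $\I(\gamma:\beta)\lea k$.
\item[(I3)] $\int 2^{\I(\xi:\beta)}\,d\xi=O(1)$, for the uniform measure on $\IS$.
\end{enumerate}

Random means Martin-L\"of random. Let $\Omega$ be the halting probability, $\Theta$ the halting probability relative to $\ch$, and $\Theta_k$ the first $k$ bits of $\Theta$. A sequence is \emph{high} if its jump computes $\ch'$. A function \emph{dominates} another if it is at least as large at all but finitely many arguments. We need the following standard facts, see \cite{DH10}.
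\begin{enumerate}
\item[(R1)] $\Theta$ is $\ch$-random and $\Omega\equiv_T\ch$ is random. So, by van Lambalgen's theorem, $(\Theta,\Omega)$ is a random point of $\IS\times[0,1]$.
\item[(R2)] $\Theta$ is $Z$-random if and only if $k-\K(\Theta_k|Z)$ is bounded above.
\item[(R3)] $\Theta\oplus\ch\equiv_T\ch'$. So $\Theta$ is high, and by \cite{Mar66} it computes a function that dominates every total computable function.
\item[(R4)] (Martin) Almost every sequence computes a function that no total computable function dominates.
\item[(R5)] $\Theta=\liminf_s\theta_s$ for a computable sequence of rationals $\theta_s\in[0,1)$.
\end{enumerate}
For (R5), enumerate $\ch$ without repetition as $e_0,e_1,\dots$. Let $\theta_s$ be $1-2^{-s}$ times the weight of the programs that halt within $s$ steps with oracle $\{e_0,\dots,e_s\}$ and query only positions below $e_s$. Each true computation is counted for all large $s$. Only true computations are counted at the infinitely many $s$ with $e_s=\min_{i\geq s}e_i$.

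A \emph{model} is a computable $p:\N\to\Q_{>0}$ with sum $1$. The deficiency of $a$ is $\d(a|p)=\lfloor-\log p(a)\rfloor-\K(a|\langle p\rangle)$. Counting only programs that halt within $s$ steps gives $\d_s(a|p)$, which is $-\infty$ if there is none for $a$. It is computable, nondecreasing in $s$, and eventually equal to $\d(a|p)$. Throughout, $\tau\in\N^\N$ takes infinitely many values and is identified with its binary encoding, and $\tau(n)$ is the set of its first $2^n$ distinct values.

\begin{dff}[Detector]
A detector for $p$ is a total computable $T:\N\to\Q_{\geq0}$ with $\sum_ap(a)T(a)\leq1$. Its score is $M_T(\tau,n)=\max_{a\in\tau(n)}\log T(a)$. It exposes $\tau$ if $M_T(\tau,n)\geq n$ for infinitely many $n$.
\end{dff}

\begin{dff}[Floor]
The floor of $p$ is $\phi_p(n)=\min_{D\subset\N,\,|D|=2^n}\max_{a\in D}\d(a|p)$.
\end{dff}

\section{Results}
Fix a model $p$. Let $A_0=0$, and for $j\geq1$ let $A_j$ be the least number above $A_{j-1}$ with $\sum_{a\geq A_j}p(a)\leq2^{-3j-5}$. The function $u(a)=\max\{j:A_j\leq a\}$ is computable, nondecreasing and unbounded. Part (a) below is folklore, compare \cite{BD09}.

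\begin{prp}\label{prp:floor}
(a) $u(a)\lea\d(a|p)$, and so $\phi_p(n)\to\infty$.
(b) For every computable, nondecreasing, unbounded $\psi:\N\to\N$ there is a model $p$ with $\phi_p\leq\psi+2$.
\end{prp}
\begin{proof}
(a) We have $\sum_ap(a)2^{u(a)}\leq2$, so the coding theorem applies.

(b) Let $L_j$ be the least $n$ with $\psi(n)>j$. Cut $\N$ into consecutive blocks of sizes $2^{L_0},2^{L_1},\dots$, and spread mass $2^{-j-1}$ evenly over block $j$. If $\psi(n)=j$ then $n<L_j$. At least $2^{L_j-1}\geq2^n$ members of block $j$ have $\K(a|\langle p\rangle)\geq L_j-1$, and these have $\d(a|p)\leq j+2$.
\end{proof}

The examples all come from one construction, which lists the numbers in order of how suspicious they look within a given time budget $G$.

\begin{lmm}\label{lmm:sort}
There are a computable function $b$ and a program that computes from any $G:\N\to\N$ a permutation $\tau_G$ of $\N$, with the following properties.
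\begin{enumerate}
\item[(a)] For all $n$, $\tau_G(n)\subseteq[0,b(n))$ and $\max_{a\in\tau_G(n)}\d_{G(n)}(a|p)\lea\phi_p(n)$.
\item[(b)] For each detector $T$ there is a total computable $t_T$, independent of $G$, with $\K(t_T)\lea\K(T)$, such that $G(n)\geq t_T(n)$ implies $M_T(\tau_G,n)\lea\phi_p(n)+\K(T)$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $r(a)$ be the least $n$ with $u(2^n-1)\geq-\log p(a)$, and put
\[
S(a)=\max\Big\{u(a),\ \max_{n<r(a)}\d_{G(n)}(a|p)\Big\}.
\]
The function $S$ is integer-valued and computable from $G$, and $S(a)\leq v$ implies $a<A_{v+1}$. So from $G$ one can list $\N$ in order of increasing $S$, breaking ties by size. This list is $\tau_G$.

(a) The set $\tau_G(n)$ minimizes the maximum of $S$ among sets of size $2^n$. Call this minimum $S_n$. By Proposition~\ref{prp:floor}(a), $S(a)\lea\d(a|p)$, so $S_n\lea\phi_p(n)$. Also $S_n\leq\max_{a<2^n}\max\{u(a),-\log p(a)\}$, which gives a computable $b$ that does not depend on $G$.

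Let $a\in\tau_G(n)$. If $n<r(a)$, then $\d_{G(n)}(a|p)\leq S(a)\leq S_n$. If $n\geq r(a)$, then
\[
\d_{G(n)}(a|p)\leq-\log p(a)\leq u(2^n-1)\leq S_n,
\]
because $\tau_G(n)$ has a member that is at least $2^n-1$.

(b) The coding theorem, applied to $pT$, gives an integer $c$ independent of $T$ with $\log T(a)\leq\d(a|p)+\K(T)+c$ for all $a$. Let $t_T(n)$ be the least $s$ such that $\log T(a)\leq\d_s(a|p)+\K(T)+c$ for all $a<b(n)$. This can be computed from a shortest program for $T$. Now apply (a).
\end{proof}

\begin{thr}\label{thr:hidden}
For every model $p$ there is a permutation $\tau$ of $\N$ with the following properties.
\begin{enumerate}
\item[(a)] $\I(\tau:\ch)<\infty$. Moreover, $\I(\tau:Z)<\infty$ whenever $Z\geq_T\ch$ and $\Theta$ is $Z$-random.
\item[(b)] For every detector $T$ and all large $n$, $M_T(\tau,n)\lea\phi_p(n)+\K(T)$.
\item[(c)] For every total computable function $t$ from finite sets to $\N$ and all large $n$,
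\[
\max_{a\in\tau(n)}\d_{t(\tau(n))}(a|p)\lea\phi_p(n).
\]
\end{enumerate}
\end{thr}
\begin{proof}
By (R3), let $G\leq_T\Theta$ dominate all total computable functions, and let $\tau=\tau_G$. Since $G$ dominates $t_T$ and $n\mapsto\max\{t(D):D\subseteq[0,b(n))\}$, Lemma~\ref{lmm:sort} gives (b) and (c).

If $Z\geq_T\ch$, then $Z$ computes $\I(x:y)$, so $\xi\mapsto2^{\I(\xi:Z)}$ is lower semicomputable relative to $Z$. It is integrable by (I3), and hence finite at every $Z$-random $\xi$. Taking $\xi=\Theta$ and using (I2) gives (a).
\end{proof}

Part (c) allows old observations to be reexamined, with any computable time budget, as the sample grows. By \cite[Theorem~1]{Eps23} and (a), the true deficiencies in $\tau(n)$ nevertheless reach $n-3\K(n)-O(1)$.

We turn to the oracles that exclude such examples. The next lemma provides enumerable sets of small probability that the observations must meet.

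\begin{lmm}\label{lmm:hit}
Let $n_j=A_j+1$. There are uniformly enumerable finite sets $W_j\subseteq[A_j,\infty)$, $j\geq1$, with $p(W_j)\leq2^{-n_j-2j}$, such that if $\I(\tau:\ch)<\infty$ then $\tau(n_j)$ meets $W_j$ for all large $j$.
\end{lmm}
\begin{proof}
Fix $j$ and put $L=2^{n_j}$. As $L\geq2A_j$, a set of size $L$ has at least $L/2$ members in $[A_j,\infty)$. We enumerate $W_j$ in rounds. In each round, approximate $\m$ from below until there appear a finite family $\mathcal D$ of sets of size $L$, all disjoint from the current $W_j$, and rational lower bounds $\mu(D)\leq\m(D)$ with total $\mu(\mathcal D)>2^{-j}$. Here $\m(D)$ is the weight of the code of $D$. Then add to $W_j$ a set $V\subseteq[A_j,\infty)\cap\bigcup\mathcal D$ that has $p(V)\leq2^{-3j-2}/L$ and meets members of $\mathcal D$ of total $\mu$-weight at least $\mu(\mathcal D)/3$.

Such a $V$ exists, and so can be found by exhaustive search. To see this, include each candidate independently with probability $2/L$. The expectation of $p(V)$ is at most $2^{-3j-4}/L$, and each $D\in\mathcal D$ is missed with probability at most $(1-2/L)^{L/2}\leq1/e$. By Markov's inequality the two requirements fail with probabilities at most $1/4$ and $3/(2e)$, whose sum is below $1$.

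Each round meets new sets of total $\m$-weight above $2^{-j}/3$. So there are fewer than $2^{j+2}$ rounds, and $p(W_j)\leq2^{-2j}/L$. Since the last search never ends, the family $\mathcal B_j$ of sets of size $L$ that miss $W_j$ has total $\m$-weight at most $2^{-j}$.

Hence the function equal to $2^{j-1}j^{-2}\m(D)$ for $D\in\mathcal B_j$, $j\geq1$, and to $0$ elsewhere, is an $\ch$-computable semimeasure. If $D=\tau(n_j)\in\mathcal B_j$, then $\K(D)-\K(D|\ch)\gea j-2\log j$ and $\K(D|\tau)\lea2\log j$. By (I1), $\I(\tau:\ch)\gea j-4\log j$, which bounds $j$.
\end{proof}

A sequence can evade detection by meeting $W_j$ only in elements that are enumerated late. These delays will let it guess $\Theta$ in the limit. The next lemma converts such guesses into information. It must do so without paying for the time at which the guesses settle, which can be arbitrarily large. To match (R2), it must also not pay for the length of the guessed prefix.

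\begin{lmm}\label{lmm:guess}
Let $Z\geq_T\ch$. Suppose an $l$-bit program computes from $\alpha$ a sequence of strings $g_N\in\BT^N$, $N\in\N$. If $y\sqsubset\Theta$ and $y\sqsubseteq g_N$ for all large $N$, then
\[
|y|-\K(y|Z)\lea\I(\alpha:Z)+l.
\]
\end{lmm}
\begin{proof}
We build a code for every settling time at once, and bound the total cost using the randomness of $(\Theta,\Omega)$. Until the last step, $y$ is an arbitrary string.

\emph{Histories.} Fix computable rationals $0=w_0<w_1<\cdots$ converging to $\Omega$, and let $\delta_N=w_{N+1}-w_N$. By the coding theorem, $\K(N)\lea-\log\delta_N$. A history of level $N$ is a tuple $x=(x_0,\dots,x_N)$ with $x_i\in\BT^i$. Let $E_N$ be the finite set of these. For $s\leq N$, let $E_N(y,s)$ consist of the $x\in E_N$ for which $s$ is the least index such that $y\sqsubseteq x_i$ for all $i\in[s,N]$. As $s$ varies, these sets partition $\{x\in E_N:y\sqsubseteq x_N\}$. Put
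\[
\rho_N(y,s)=\m(E_N(y,s))/\delta_N,\qquad\epsilon_{y,s}=2^{-2|y|-s-2},
\]
so that $\sum_{y,s}\epsilon_{y,s}=1$. The rationals $\rho_N(y,s)$ are lower semicomputable, and $\ch$ computes them exactly.

Call $J>s$ \emph{admissible} for $(y,s)$ at a real $\omega$ if
\[
w_s<\omega<w_s+(1+\epsilon_{y,s})(w_J-w_s).
\]
All large $J$ are admissible at $\Omega$. For the least such $J$, let $\lambda(y,s)=\min_{s\leq N<J}\rho_N(y,s)$, and let $N(y,s)$ be the least $N$ attaining this minimum. Both are computable from $\ch$. We claim that for some integer $C$,
\begin{equation}\label{eq:cost}
\sum_s\lambda(y,s)\leq C2^{-|y|}\qquad\text{for all }y\sqsubset\Theta.
\end{equation}

\emph{Proof of \eqref{eq:cost}.} Define two functions on $[0,1]$. Let $f_{y,s}$ equal $\rho_N(y,s)$ on $[w_N,w_{N+1})$ for each $N\geq s$, and $0$ elsewhere. Let $h_{y,s}(\omega)$ be the supremum of $\min_{s\leq N<J}\rho_N(y,s)$ over the $J$ admissible at $\omega$, and $0$ if there is none. Then $\int f_{y,s}\leq1$, the functions $h_{y,s}$ are uniformly lower semicomputable, and $h_{y,s}(\Omega)=\lambda(y,s)$.

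For $v>0$, let $\ell\geq0$ be largest such that $f_{y,s}>v$ on $[w_s,w_s+\ell)$. If $h_{y,s}(\omega)>v$, then some $J$ admissible at $\omega$ has $w_J-w_s\leq\ell$, so $w_s<\omega<w_s+(1+\epsilon_{y,s})\ell$. Thus the set $\{h_{y,s}>v\geq f_{y,s}\}$ has measure at most $\epsilon_{y,s}\ell$, and $\ell$ is at most the measure of $\{f_{y,s}>v\}$. Integrating over $v$,
\begin{equation}\label{eq:excess}
\int\max\{h_{y,s}-f_{y,s},0\}\ \leq\ \epsilon_{y,s}\int f_{y,s}\ \leq\ \epsilon_{y,s}.
\end{equation}

On $\IS\times[0,1]$ define
\begin{align*}
\Gamma(\xi,\omega)&=\sup_{y\sqsubset\xi}2^{|y|}\sum_sh_{y,s}(\omega),\qquad
\Gamma_1(\xi,\omega)=\sup_{y\sqsubset\xi}2^{|y|}\sum_sf_{y,s}(\omega),\\
\Gamma_2(\xi,\omega)&=\sum_{y\sqsubset\xi}2^{|y|}\sum_s\max\{h_{y,s}(\omega)-f_{y,s}(\omega),0\}.
\end{align*}
Then $\Gamma\leq\Gamma_1+\Gamma_2$. Let $R>0$. By \eqref{eq:excess}, $\int\Gamma_2\leq1$, so $\{\Gamma_2>R\}$ has measure at most $1/R$.

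The same bound holds for $\Gamma_1$, which vanishes for $\omega\geq\Omega$. For $\omega\in[w_N,w_{N+1})$,
\[
\sum_sf_{y,s}(\omega)=\m(\{x\in E_N:y\sqsubseteq x_N\})/\delta_N.
\]
The minimal strings $y$ for which this exceeds $R2^{-|y|}$ are pairwise incomparable, so their sets of histories are disjoint. Hence $\{\xi:\Gamma_1(\xi,\omega)>R\}$ has measure at most $\m(E_N)/(R\delta_N)$. Multiplying by $\delta_N$ and summing over $N$ gives at most $1/R$.

So $\{\Gamma>2R\}$ has measure at most $2/R$. As $\Gamma$ is lower semicomputable, the sets $\{\Gamma>2^{i+2}\}$ form a Martin-L\"of test. By (R1), $\Gamma(\Theta,\Omega)<\infty$, which is \eqref{eq:cost}.

\emph{The code.} For each string $y$, and each $s$ with $\sum_{i\leq s}\lambda(y,i)\leq C2^{-|y|}$, put
\[
\nu_y(x)=\frac{2^{|y|}\,\m(x)}{C\delta_N}\qquad\text{for }x\in E_N(y,s),\text{ where }N=N(y,s).
\]
Let $\nu_y$ vanish elsewhere. The index $s$ contributes mass $2^{|y|}\lambda(y,s)/C$, so $\nu_y$ is a semimeasure. It is computable from $\ch$, uniformly in $y$. Therefore $\sum_y\m(y|Z)\nu_y$ is a semimeasure that is lower semicomputable from $Z$.

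Now take $y$ as in the statement. Let $s$ be least such that $y\sqsubseteq g_i$ for all $i\geq s$, let $N=N(y,s)$, and let $x=(g_0,\dots,g_N)$. Then $x\in E_N(y,s)$, and by \eqref{eq:cost} the displayed formula for $\nu_y(x)$ applies. So
\begin{align*}
\K(x)-\K(x|Z)&\gea|y|-\K(y|Z)-\log\delta_N,\\
\K(x|\alpha)&\lea l+\K(N)\lea l-\log\delta_N.
\end{align*}
On subtracting, the terms $\log\delta_N$ cancel, and (I1) completes the proof.
\end{proof}

\begin{thr}\label{thr:detect}
For every model $p$ there are detectors $T_1,T_2,\dots$ with $\K(T_k)\lel k$ such that, for every $Z\geq_T\ch$ and every $\tau$ that $T_k$ does not expose,
\[
k-\K(\Theta_k|Z)\lea\I(\tau:Z).
\]
In particular, for each $k$ there is one detector $T$ with $\K(T)\lel k$ that exposes every $\tau$ with $\I(\tau:\ch')\leq k$.
\end{thr}
\begin{proof}
Let $q_k=0.\Theta_k+2^{-k}$. Since $\Theta$ is irrational, $q_k-2^{-k}<\Theta<q_k$. By (R5), the function $t_k(j)=\min\{s\geq j:\theta_s<q_k\}$ is total. It is also computable and nondecreasing. Let $W_j^s$ be the part of $W_j$ enumerated in $s$ steps, and put
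\[
T_k(a)=\sum\big\{2^{n_j+j}:\ j\geq1,\ a\in W_j^{t_k(j)}\big\}.
\]
Only $j\leq u(a)$ can contribute, so $T_k$ is computable from the string $\Theta_k$, and $\K(T_k)\lel k$. By Lemma~\ref{lmm:hit}, $\sum_ap(a)T_k(a)\leq\sum_{j\geq1}2^{-j}=1$.

Suppose $T_k$ does not expose $\tau$. Then $\tau(n_j)$ misses $W_j^{t_k(j)}$ for all large $j$. We may assume $\I(\tau:Z)<\infty$, and then $\I(\tau:\ch)<\infty$ by (I2) and the symmetry of $\I$. Let $F(N)$ be the least $s$ such that $\tau(n_j)$ meets $W_j^s$ for some $j$ with $N<j\leq s$. By Lemma~\ref{lmm:hit}, $F$ is total. For large $N$, the witness $j$ satisfies $F(N)>t_k(j)\geq t_k(N)$. Hence
\[
\gamma_N=\min\{\theta_s:N\leq s\leq F(N)\}
\]
is below $q_k$ for all large $N$. By (R5) it is also above $q_k-2^{-k}$ for all large $N$. So the $N$-bit representation $g_N$ of $\lfloor2^N\gamma_N\rfloor$ extends $\Theta_k$ for all large $N$. The program that computes $(g_N)$ from $\tau$ depends only on $p$, and Lemma~\ref{lmm:guess} gives the inequality.

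By (R3), $\K(\Theta_i|\ch')\lea2\log i$. So the last claim holds with $T=T_i$ for a suitable $i=k+O(\log(k+2))$.
\end{proof}

\begin{thr}\label{thr:dichotomy}
For $Z\geq_T\ch$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\Theta$ is not $Z$-random.
\item[(b)] For every model, each $\tau$ with $\I(\tau:Z)<\infty$ is exposed by some detector.
\item[(c)] For at least one model $p$, each $\tau$ with $\I(\tau:Z)<\infty$ has a detector $T$ with
\[
\sup_n\big(M_T(\tau,n)-\phi_p(n)\big)=\infty.
\]
\item[(d)] Every high sequence has infinite information with $Z$.
\end{enumerate}
\end{thr}
\begin{proof}
Assume (a). By (R2), $k-\K(\Theta_k|Z)$ is unbounded, so Theorem~\ref{thr:detect} gives (b). To get (c) from (b), take a model with $\phi_p(n)\leq n/2+2$, by Proposition~\ref{prp:floor}(b). If (a) fails, Theorem~\ref{thr:hidden} refutes (c).

If $\alpha$ is high, then $\Theta\leq_T\alpha'$ by (R3). By Shoenfield's limit lemma, $\alpha$ computes strings $g_N\in\BT^N$ that converge bitwise to $\Theta$. Lemma~\ref{lmm:guess} then applies to all $y\sqsubset\Theta$ with the same $l$, so (a) implies (d). If (a) fails, then $\Theta$ is high and $\I(\Theta:Z)<\infty$, as in the proof of Theorem~\ref{thr:hidden}.
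\end{proof}

The last theorem limits what all instances of \textbf{IP} together can give. In (b), the $\alpha_i$ may be all the sequences definable in a fixed language, and the $l_i$ the lengths of their self-delimiting definitions.

\begin{thr}\label{thr:limits}
The following hold for every model $p$, with constants that depend only on $p$.
\begin{enumerate}
\item[(a)] For each $k$ there is a computable $\tau$, with $\I(\tau:\alpha)\lel k$ for all $\alpha$, such that every detector with $\K(T)\leq k$ has $M_T(\tau,n)\lea\phi_p(n)+k$ for all large $n$.
\item[(b)] Let $\alpha_1,\alpha_2,\ldots\in\IS$ and $\sum_i2^{-l_i}\leq1$. There is a $\tau$, with $\I(\tau:\alpha_i)\lea l_i$ for all $i$, such that every detector $T$ has $M_T(\tau,n)\lea\phi_p(n)+\K(T)$ for infinitely many $n$.
\end{enumerate}
\end{thr}
\begin{proof}
(a) The functions $t_T$ with $\K(T)\leq k$ have programs of length at most $k'=k+O(1)$. Let $e<2^{k'+1}$ be the number of programs of length at most $k'$ that compute total functions. To compute $G(n)$, run all programs of length at most $k'$ until $e$ of them have halted on each of $0,\dots,n$, and output the largest of their values at $n$ (or $0$ if $e=0$). This always halts, and for large $n$ the programs found are exactly the total ones. So $G$ dominates each such $t_T$, and $\K(G)\lel k$. Take $\tau=\tau_G$ and apply Lemma~\ref{lmm:sort}(b) and (I2).

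(b) By (R4) and countable additivity, there are a single program and a set $P\subseteq\IS$ of positive measure such that the program computes from each $\xi\in P$ a function $G_\xi$ that no total computable function dominates. By (I3), $\sum_i2^{\I(\xi:\alpha_i)-l_i}$ has integral $O(1)$. So it is $O(1)$ at some $\xi\in P$. Take $\tau=\tau_{G_\xi}$. Then $\I(\tau:\alpha_i)\lea l_i$ by (I2). For each $T$ we have $G_\xi(n)\geq t_T(n)$ infinitely often, and Lemma~\ref{lmm:sort}(b) applies.
\end{proof}

Suppose now that $\tau$ has a physical address of $k$ bits. Since $\ch'$ has a short definition, \textbf{IP} gives $\I(\tau:\ch')\lea k$, and by Theorem~\ref{thr:detect} a detector with
\[
\K(T)\lel k
\]
exposes $\tau$. If $n-\phi_p(n)\to\infty$, Theorem~\ref{thr:limits} shows that this size is optimal up to the logarithmic term, and that exposure cannot be strengthened to hold for all large $n$. Independence from $\ch$ makes large anomalies exist, but it takes a stronger independence to make them detectable.

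\section{Discussion}
By Proposition~\ref{prp:floor}, unbounded anomalies over $\N$ need no postulate, so the content of the theorem of \cite{Eps23} lies in its rate. Theorem~\ref{thr:hidden} shows that all of its gain over the floor can be lost once tests must terminate. Theorem~\ref{thr:dichotomy} shows that there is no intermediate case among oracles computing $\ch$: each guarantees either nothing above the floor or a score of $n$ infinitely often.

We have not classified the oracles that do not compute $\ch$. The detector $T_k$ has $k$ bits of $\Theta$ written into its program, and we claim no bound on its running time. It would be interesting to know whether a resource-bounded form of \textbf{IP} yields efficient detectors.

\end{document}
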